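# A Short Proof of the Equivalence between Graph Spectral Clustering and Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

NCut and RatioCut measure the quality of a graph partition. Column subset selection (CSS) measures how well some columns of a matrix approximate all of them. A theorem of Wan et al. (2024) links the two: when edges are selected from a suitably scaled vertex-edge matrix, the approximation error equals the NCut or RatioCut of the connected components that these edges form. We give a short, self-contained proof of the full theorem. Selected edges move mass freely within each component, and the Cauchy–Schwarz inequality determines the cost of the mass that remains. The proof uses no eigenvectors or Laplacian identities, and it constructs no orthonormal basis. We also obtain the converse for partitions into connected clusters, and an analogue for entrywise $\ell_q$ norms with $1\le q<\infty$ and positive node weights.

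## Introduction

### The Graph Spectral Clustering (GSC) Problem

Consider an undirected graph $G$ on the nodes $1,\ldots,n$, with weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_j w_{ij}$. As usual, an edge is a pair of distinct nodes with $w_{ij}>0$. For a partition $A=\{A_1,\ldots,A_k\}$ of the nodes, the cut of the cluster $A_t$ is $C_t=\sum_{i\in A_t,\,j\notin A_t}w_{ij}$. Spectral clustering seeks a partition with a small value of one of the following:

$$\text{NCut}(A)=\frac12\sum_{t=1}^k\frac{C_t}{\sum_{i\in A_t}d_i},\qquad \text{RatioCut}(A)=\frac12\sum_{t=1}^k\frac{C_t}{|A_t|}.\tag{1}$$

Write $u_1,\ldots,u_n$ for the standard unit vectors. We identify the edge between $i$ and $j$ with the vector $e=\sqrt{w_{ij}}\,(u_j-u_i)$, in either orientation, and denote its weight by $w_e$. These vectors are the columns of the vertex-edge matrix $E$.

### The Column Subset Selection (CSS) Problem

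Given a matrix $X$ and a submatrix $X_S$ of selected columns, put

$$\text{ApproxErr}(X,X_S)=\frac12\min_B\|X-X_SB\|_F^2.\tag{2}$$

CSS asks for a selection of a prescribed size with the least error. The columns of $B$ can be chosen independently, so (2) is half the sum of the squared distances from the columns of $X$ to the span of $X_S$.

Wan et al. (2024) discovered that (2) becomes (1) when $X$ is a scaled vertex-edge matrix. Mao, Wan, and Schweitzer (2024) derived clustering algorithms from this connection. Earlier, Avron and Boutsidis (2013) related column selection from $E$ to spanning trees, under a different criterion.

Our contribution is a short proof of the main theorem of Wan et al. Their paper defers the proof to a full version. We have not seen that version, and we know of no published proof. We therefore compare with the shortest proof that we can assemble from published results. It uses the tutorial of Von Luxburg (2007), with the results there extended to general node weights, and has four steps:

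1. Use the quadratic form of the Laplacian to find the null space for the selected subgraph (Propositions 1–4 there).
2. Build an orthonormal basis of this null space from scaled cluster indicators, and change to that basis.
3. Evaluate the Laplacian of $G$ on the basis to express the cut criterion as a trace (Sections 5.2 and 5.3 there).
4. Identify that trace with the approximation error.

Our proof bypasses the first three steps by computing the error of a single column directly. Its two ingredients are classical. One is the description of the span of a set of edge vectors, familiar from network flows, together with the resulting rank formula (see, e.g., Biggs 1993). We prove this in place. The other is the Cauchy–Schwarz inequality.

## Equivalence between GSC and CSS

Following Wan et al., we treat both criteria at once through node weights $p_i\ge0$, where $p_i=0$ is allowed only if $d_i=0$. Cut criteria with general node weights also appear in Dhillon, Guan, and Kulis (2007). Define

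$$V_t=\sum_{i\in A_t}p_i,\qquad \mathsf{gCut}(A)=\frac12\sum_{t=1}^k\frac{C_t}{V_t},\tag{3}$$

reading $0/0$ as $0$. The choice $p_i=d_i$ gives NCut, and $p_i=1$ gives RatioCut.

Let $P^{-\frac12}$ be the diagonal matrix whose $i$th entry is $1/\sqrt{p_i}$ if $p_i>0$, and $0$ otherwise. A tilde denotes multiplication by this matrix, as in $\tilde e=P^{-\frac12}e$ and $\tilde E=P^{-\frac12}E$. For a set $S$ of edges, $E_S$ consists of the corresponding columns of $E$. The subgraph $G_S$ has all $n$ nodes and the edges in $S$.

**Theorem 1** (Wan et al. 2024). Take any set $S$ of edges, and write the rank of $E_S$ as $n-k$. Let the columns of $Q_S^c$ be an orthonormal basis of the orthogonal complement of the span of $\tilde E_S$. Let $S_1$ consist of the edges of $G$ with $\tilde e^TQ_S^c(Q_S^c)^T\tilde e=0$, and $S_2$ of the remaining edges. Put

$$\tilde L_2=\tilde E_{S_2}\tilde E_{S_2}^T,\qquad \gamma=\frac12\,\mathsf{Trace}\big[(Q_S^c)^T\tilde L_2\,Q_S^c\big].$$

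Then:

(a). $G_S$ has exactly $k$ connected components, $A=\{A_1,\ldots,A_k\}$.

(b). Each edge of $S_1$ lies within a component, and each edge of $S_2$ joins two different components.

(c). $\mathsf{gCut}(A)=\gamma$.

(d). $\text{ApproxErr}(\tilde E,\tilde E_S)=\gamma$.

**Proof:** A node with $p_i=0$ has a zero row in $E$ and is a component by itself, with cut $0$. Resetting $p_i$ to $1$ changes neither $\tilde E$ nor $\mathsf{gCut}(A)$, so we may assume that all $p_i>0$. Let $A_1,\ldots,A_c$ be the components of $G_S$. View a vector $x$ as placing a signed mass $x_i$ at node $i$, and write $x(A_t)=\sum_{i\in A_t}x_i$.

*Moving the mass.* Adding a multiple of a selected edge moves any desired amount of mass between its ends. Such moves preserve each total $x(A_t)$, and by following paths they can gather that total at one fixed node of $A_t$. Hence

$$x-r\in\mathsf{span}(E_S)\iff r(A_t)=x(A_t)\text{ for all }t.\tag{4}$$

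Taking $r=0$, the span is defined by $c$ equations on disjoint sets of coordinates. Its dimension is thus $n-c$, which proves (a).

*Spreading the mass.* For an edge $e$, let $\delta(e)=\min_b\|\tilde e-\tilde E_Sb\|^2$. With $r=e-E_Sb$, we are minimizing $\sum_i r_i^2/p_i$, and by (4) the only constraints are $r(A_t)=e(A_t)$. Cauchy–Schwarz gives $\sum_{i\in A_t}r_i^2/p_i\ge e(A_t)^2/V_t$, with equality for $r_i=p_i\,e(A_t)/V_t$. Therefore

$$\delta(e)=\sum_{t=1}^k\frac{e(A_t)^2}{V_t},\qquad e(A_t)^2=\begin{cases}w_e&\text{if exactly one end of $e$ is in $A_t$,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

*Adding over the edges.* Since $\delta(e)$ is the squared distance from $\tilde e$ to the span of $\tilde E_S$, it equals $\|(Q_S^c)^T\tilde e\|^2$. So $S_1$ is the set of edges with $\delta(e)=0$, and (5) gives (b). Also,

$$2\gamma=\sum_{e\in S_2}\|(Q_S^c)^T\tilde e\|^2=\sum_{\text{all }e}\delta(e).$$

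The last sum is $\sum_t C_t/V_t$ by (5), and it is $2\,\text{ApproxErr}(\tilde E,\tilde E_S)$ by (2). This proves (c) and (d). □

## From Connected Clusters to Column Subsets

Theorem 1 turns a selection into a partition. The reverse direction holds when the clusters are connected.

**Corollary 1.** Let $A$ be a partition into $k$ clusters, each inducing a connected subgraph of $G$. Then some $n-k$ linearly independent columns $E_S$ satisfy $\text{ApproxErr}(\tilde E,\tilde E_S)=\mathsf{gCut}(A)$.

**Proof:** Let $S$ be the union of one spanning tree from each cluster. It has $n-k$ edges, and the components of $G_S$ are the clusters. By (a), the rank of $E_S$ is $n-k$. Now apply (c) and (d). □

Connectivity cannot be omitted. On the path $1$–$2$–$3$ with unit weights, the partition $\{\{1,3\},\{2\}\}$ has RatioCut $3/2$, while selecting either edge gives error $3/4$.

## Column Subset Selection in Other Norms

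CSS is also studied in the entrywise norms $\|M\|_q^q=\sum_{i,j}|M_{ij}|^q$ (e.g., Woodruff and Yasuda 2023). We derived (5) without orthogonality, so the same argument applies to these norms.

**Theorem 2.** Let $1\le q<\infty$, and let $P=\mathsf{diag}(p_1,\ldots,p_n)$ with all $p_i>0$. Let $X$ have one column $w_{ij}^{1/q}P^{\frac1q-1}(u_j-u_i)$ for each edge. For any set $S$ of edges, with $A_1,\ldots,A_k$ the components of $G_S$,

$$\min_B\|X-X_SB\|_q^q=\sum_{t=1}^k\frac{C_t}{V_t^{\,q-1}}.$$

**Proof:** Fix an edge and put $x=w_{ij}^{1/q}(u_j-u_i)$. Rescaling columns by positive numbers preserves their span. So by (4), the error of this edge's column is the minimum of $\sum_l|r_l|^q/p_l^{q-1}$ subject to $r(A_t)=x(A_t)$ for all $t$. Convexity of $|\cdot|^q$ gives

$$\sum_{l\in A_t}\frac{|r_l|^q}{p_l^{q-1}}=V_t\sum_{l\in A_t}\frac{p_l}{V_t}\left|\frac{r_l}{p_l}\right|^q\ge\frac{|x(A_t)|^q}{V_t^{\,q-1}},$$

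with equality for $r_l=p_l\,x(A_t)/V_t$. The numerator on the right is $w_{ij}$ if exactly one end of the edge is in $A_t$, and $0$ otherwise. Summing over the clusters and the edges completes the proof. □

## Conclusions

The theorem of Wan et al. follows from the single-column formula (5). An edge within a component costs nothing, and an edge $e$ between $A_s$ and $A_t$ costs $w_e(1/V_s+1/V_t)$. Deriving this formula takes only connectivity and one convexity inequality, which is why it extends beyond the Frobenius norm.

## References

Avron, H.; and Boutsidis, C. 2013. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4): 1464–1499.

Biggs, N. 1993. *Algebraic Graph Theory*. Cambridge University Press, 2nd edition.

Dhillon, I. S.; Guan, Y.; and Kulis, B. 2007. Weighted graph cuts without eigenvectors: A multilevel approach. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(11): 1944–1957.

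Mao, W.; Wan, G.; and Schweitzer, H. 2024. Graph clustering methods derived from column subset selection (student abstract). *AAAI*, 38(21).

Von Luxburg, U. 2007. A tutorial on spectral clustering. *Statistics and Computing*, 17(4): 395–416.

Wan, G.; Mao, W.; Semenov, Y. R.; and Schweitzer, H. 2024. Equivalence between graph spectral clustering and column subset selection (student abstract). *AAAI*, 38(21).

Woodruff, D. P.; and Yasuda, T. 2023. New subset selection algorithms for low rank approximation: Offline and online. arXiv:2304.09217.
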